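# Constrained LQ problem with a general random jump: a necessary and sufficient condition on the default time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stochastic linear-quadratic (LQ) problem whose scalar state jumps at a random time $\tau$ and whose control lies in a closed, possibly nonconvex, cone. The only standing assumption on $\tau$ is that the Brownian motion remains a semimartingale when $\tau$ is observed. We determine exactly when all such problems with nonnegative state weights and a uniformly positive control weight have an optimal control. The drift acquired by the Brownian motion and the continuous part of the compensator of $\tau$ must have densities that are almost surely square integrable in time, and the compensator must have finitely many jumps. Under this condition, the extended Riccati system has a nonnegative solution if and only if the value is locally integrable, and its smallest solution gives an optimal feedback. For bounded singular data, the same Riccati theory holds under a reverse Hölder condition on the drift, with no restriction on the compensator. This is applied to mean-variance portfolio selection.

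## 1 Introduction

A stochastic LQ problem with random coefficients is usually solved through a backward stochastic Riccati equation. When the state is scalar and the control is confined to a closed cone, the value function has the form
$$V(t,x)=P_t\,x^{+,2}+N_t\,x^{-,2},\qquad x^{\pm,2}:=(x^\pm)^2 .$$
Hu and Zhou [11] solved the equations for $P$ and $N$ in a Brownian filtration.

Dong [7] let the state jump at a default time $\tau$, which couples the two equations. He solved them and obtained the optimal feedback under three assumptions: $\tau$ has a conditional density, the Brownian motion $W$ remains a martingale when $\tau$ is observed (immersion), and $\tau$ has a bounded intensity.

Hu, Shi and Xu treated an unconstrained problem with regime switching up to the default time, again under immersion and with a bounded intensity [9]. They also proved existence and uniqueness for the coupled equations driven by a Poisson random measure of finite intensity [10]. Czichowsky and Schweizer [3] allow general locally square integrable semimartingales. In their problem the state is a stochastic integral, the cost is its terminal second moment, and existence of an optimal control is proved for convex cones.

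Here we determine which random times can be allowed. In the enlarged filtration, $W$ acquires a finite variation part $\Theta$, and $1_{\{\tau\le t\}}$ has a compensator $K$. Our main result, Theorem 4.2, concerns the standard case, where the state weights are nonnegative and the control weight is uniformly positive. It states that every such problem has an optimal control **if and only if**, almost surely,
$$
\begin{gathered}
d\Theta=\mu\,dt,\qquad dK^c=\lambda\,dt,\\
\int_0^T(|\mu_t|^2+\lambda_t^2)\,dt+\#\{t\le T:\Delta K_t>0\}<\infty .
\end{gathered}\tag{1.1}
$$
This pathwise condition replaces all three assumptions of [7]. It involves no moments, and the cone need not be convex. We also prove the following.

- Under (1.1), the Riccati system for standard data has a nonnegative solution exactly when the value is locally integrable. Its smallest solution gives the value and an optimal feedback (Theorems 3.1 and 4.1).
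- The same holds for bounded singular data and an arbitrary compensator, provided $\Theta$ has a density satisfying a reverse Hölder condition. We do not claim that this condition is necessary.
- If the jump enters the state equation uncompensated, the conditions on $K$ in (1.1) disappear. The standard problem stopped at default then has an optimal control for every random time (Corollary 4.1).

The state is scalar throughout, and marked jumps are not treated.

The proof in [7] reduces the system to quadratic Brownian BSDEs with bounded solutions. Under (1.1) the value can be unbounded or infinite, so we use dynamic programming instead. This route to Riccati and Bellman equations is taken in [3, 6, 14, 17, 18]. Obtaining existence without convexity by minimizing a Hamiltonian built from the value process goes back to Davis [4]. The condition on $\mu$ is familiar from arbitrage theory, and our first two counterexamples adapt the usual arbitrage constructions; see [5].

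There are two main steps. We show that nearly optimal controls cannot move the state appreciably during a short open time interval, which identifies the drift of the value process. We then remove all finiteness assumptions by constructing optimal controls locally and continuing them.

Section 2 sets up the problem. Section 3 derives and solves the Riccati equations. Section 4 gives the optimal control and proves the criterion (1.1). Section 5 treats portfolio selection.

## 2 The model and assumptions

Let $W$ be a $k$-dimensional Brownian motion on a complete probability space, $\mathbb F$ its augmented filtration, and $\tau$ a random variable with values in $(0,\infty]$. Let $\mathbb G=(\mathcal G_t)$ be the smallest right-continuous filtration that contains $\mathbb F$ and makes $\tau$ a stopping time. All notions refer to $\mathbb G$ unless stated otherwise. We use [12, 15] for the general theory.

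The horizon $T$ is a bounded stopping time, such as a constant $T_0$ or $T_0\wedge\tau$. Processes are stopped at $T$, and $\sigma,\nu,\theta$ denote stopping times bounded by $T$. Localizing sequences are almost surely eventually equal to $T$. We write $\mathbb E_\sigma=\mathbb E[\,\cdot\,|\mathcal G_\sigma]$, $\int_\sigma^t=\int_{(\sigma,t]}$ and $0\cdot\infty=0$. A prime denotes transposition and $\mathcal E$ the stochastic exponential.

For the state equation to make sense, we assume that $W$ is a semimartingale on $[0,T]$. Thus $W=\bar W+\Theta$, where $\bar W$ is a Brownian motion and $\Theta$ is continuous and of finite variation. Let $K$ be the compensator of $L_t=1_{\{\tau\le t\}}$. It is constant after $\tau$, $\mathbb EK_T\le1$, and $a:=\Delta K\in[0,1]$. Fix $\beta\in\{0,1\}$ and put
$$M=L-\beta K .$$
The model of [7] has $\beta=1$, while $\beta=0$ gives an uncompensated jump. We use two conditions on $\tau$.

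**(I)** $\Theta=\int\mu\,dt$ with $\int_0^T|\mu|^2dt<\infty$ a.s. If $\beta=1$, then also $K_t=\int_0^t\lambda\,dr+\sum_{r\le t}a_r$, where a.s. $\int_0^T\lambda^2dt<\infty$ and only finitely many $a_r$ are nonzero.

**(RH)** $\beta=1$, $\Theta=\int\mu\,dt$ with $\int_0^T|\mu|^2dt<\infty$ a.s., and $\mathcal Z=\mathcal E(-\int\mu'd\bar W)$ is a martingale satisfying $\mathbb E_\sigma\mathcal Z_T^2\le c\,\mathcal Z_\sigma^2$ for some constant $c$ and all $\sigma$.

The densities $\mu$ and $\lambda$ are taken predictable. For $\beta=1$, immersion implies (RH), whatever $K$ is.

**Example.** Let $\beta=1$ and let $T>0$ be constant.

(a) Let $\tau$ be independent of $W$, with $\mathbb P(\tau>t)=\exp(-t^p)$. Then $\mu=0$ and $\lambda_t=pt^{p-1}1_{\{t\le\tau\}}$. The intensity is bounded only for $p\ge1$, while (I) holds exactly for $p>1/2$.

(b) Let $\tau$ be independent of $W$ and uniform on $(0,T)$. Then $\lambda_t=(T-t)^{-1}1_{\{t\le\tau\}}$, and (I) holds.

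(c) Let $k=1$ and $\tau=\exp(W_{T_1})$ with $T_1>T$. Immersion fails. The drift $\mu$ is the predictable projection of $(W_{T_1}-W_t)/(T_1-t)$, so it is square integrable. Before default, $\lambda_t=\alpha_t(t)/\mathbb P(\tau>t|\mathcal F_t)$, where $\alpha_t$ is the lognormal conditional density [8]. This process has bounded paths, so (I) holds.

Let $\Gamma\subset\mathbb R^m$ be a nonempty closed cone. For a $\mathcal G_\sigma$-measurable real initial state $x$, consider
$$
\begin{aligned}
dX&=(AX_-+Bu)\,dt+(CX_-+Du)'dW+(EX_-+Fu)\,dM,\\
X_\sigma&=x.
\end{aligned}\tag{2.1}
$$
A *control* is a predictable $\Gamma$-valued process $u$ such that
$$\int_\sigma^T\big(|u|^2dt+|(Du)'d\Theta|+\beta|Fu|\,dK\big)<\infty\quad\text{a.s.}$$
Its cost is
$$
J(\sigma,x,u)=\mathbb E_\sigma\big[GX_T^2+\mathcal C_{\sigma,T}\big],\qquad
\mathcal C_{\sigma,t}=\int_\sigma^t(QX^2+u'Ru)\,dr. \tag{2.2}
$$

All coefficients are predictable. Here $A,E,Q$ are scalars, $B,F$ are row vectors, $C\in\mathbb R^k$, $D\in\mathbb R^{k\times m}$, and $R$ is symmetric. We assume that $\int_0^T(|A|^2+|B|^2)dt<\infty$ a.s., that $C,D,E,F,Q,R$ are locally bounded, and that $Q\ge0$ and $R\ge0$. The weight $G$ is $\mathcal G_T$-measurable with values in $[0,\infty]$, so terminal constraints are allowed. We consider two classes of data, with a constant $\delta>0$.

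*Standard case.* $R\ge\delta I$.

*Singular case.* All data are bounded, $G\ge\delta$ and $D'D\ge\delta I$.

In the standard case, finite cost implies $\mathbb E_\sigma\int_\sigma^T|u|^2dt<\infty$. In the singular case we exclude doubling strategies by setting $J=\infty$ on $\{\|u\|_{\sigma,T}=\infty\}$, where
$$\|u\|^2_{\sigma,\nu}=\mathbb E_\sigma\Big[\sup_{[\sigma,\nu]}X^2+\int_\sigma^\nu|u|^2dt\Big].$$
Under the assumptions of [7], this is just square integrability of $u$.

The value function is $V(\sigma,x)=\operatorname{ess\,inf}_uJ(\sigma,x,u)\in[0,\infty]$. A control is *optimal* if $J=V$ a.s.

**Assumption 2.1.** Either the data are standard and (I) holds, or the data are singular and (RH) holds.

This assumption is in force up to and including Theorem 4.1.

**Remark 2.1 (penalized problems).** The proof of the main theorem uses auxiliary problems with one more cost term. For that reason, everything up to and including Theorem 4.1 is proved with $\int_\sigma^t\gamma(X_-,u)\,dK$ added to $\mathcal C_{\sigma,t}$, in either of two situations.

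1. $\gamma=0$. This is problem (2.2), and we put $v=0$.
2. The data are standard, $E=F=0$, and $\gamma_t(x,u)$ equals $x^2\phi_t(u/x)$ for $x>0$ and $0$ for $x\le0$. Here $\phi$ is a predictable$\,\otimes\,$Borel function with values in $[0,\infty]$. Each $\phi_t$ is lower semicontinuous and attains its minimum on $\Gamma$, and some control $v$ satisfies $\int_0^T\phi(v)\,dK<\infty$ a.s.

In both situations $Fv=0$. Put $v^+=v$ and $v^-=0$. In superscripts we identify $e=\pm1$ with its sign.

Controls can be pasted along countable $\mathcal G_\sigma$-partitions. Hence for each $\varepsilon>0$ there is an *$\varepsilon$-optimal* control, meaning $J\le V+\varepsilon$ a.s. Controls can also be multiplied by nonnegative $\mathcal G_\sigma$-measurable variables. Hence
$$V(\sigma,x)=P(\sigma)x^{+,2}+N(\sigma)x^{-,2},$$
where $P(\sigma)=V(\sigma,1)$ and $N(\sigma)=V(\sigma,-1)$. Moreover, $V(\sigma,\cdot)=V(\nu,\cdot)$ on $\{\sigma=\nu\}$.

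**Definition 2.1.** The value is *locally integrable* if there are a localizing sequence $T_n$ and integrable variables $\eta_n$ with $P(\sigma)+N(\sigma)\le\eta_n$ for all $\sigma\le T_n$.

This holds if $V(\sigma,\pm1)\le\mathbb E_\sigma\eta$ for one integrable $\eta$ and all $\sigma$, because the supremum of a martingale is locally integrable.

**Lemma 2.1.** In the singular case there is a constant $c$ such that $\|u\|_{\sigma,\nu}^2\le c\,\mathbb E_\sigma X_\nu^2$ on $\{\|u\|_{\sigma,\nu}<\infty\}$, for all $\sigma\le\nu$.

*Proof.* We use the weighted norm inequalities of [2, Section 4]. For $\mathcal Z$ as in (RH), they give
$$\mathbb E\big[\sup Y^2+[Y]_T\big]\le c\,\mathbb EY_T^2$$
whenever $\mathcal ZY$ is a martingale.

This applies on $[\theta,T]$ to $Y=Y_\theta+\int_\theta s'dW+\int_\theta y\,dM$ if $\sup|Y|\in L^2$. Indeed, $\mathcal ZY$ is then a local martingale with integrable supremum, and it extends to $[0,\theta]$ by conditional expectation.

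After multiplying by indicators of $\mathcal G_\sigma$-sets, it suffices to prove the lemma in expectation, with a finite left side. Put $b=AX_-+Bu$ and $s=CX_-+Du$. Then $|u|+|b|\le c(|X_-|+|s|)$. On a subinterval $[\theta,\theta']$ of length at most $h\le1$, apply the inequality to $X-\int_\theta b\,dt$ stopped at $\theta'$. With
$$q=\mathbb E\Big[\sup_{[\theta,\theta']}X^2+\int_\theta^{\theta'}|s|^2dt\Big],$$
we obtain $q\le c\,\mathbb EX_{\theta'}^2+chq$. Fix $h$ with $ch\le1/2$ and iterate backwards over the finitely many times $(\sigma+jh)\wedge\nu$. ∎

**Lemma 2.2.** Let $\sigma\le\nu$. For every control,
$$\mathbb E_\sigma[\mathcal C_{\sigma,\nu}+V(\nu,X_\nu)]\le J(\sigma,x,u). \tag{2.3}$$
Moreover,
$$V(\sigma,x)\le\mathbb E_\sigma[\mathcal C_{\sigma,\nu}+V(\nu,X_\nu)], \tag{2.4}$$
provided in the singular case that $\int_\sigma^\nu|u|^2dt$ and $\sup_{[\sigma,\nu)}|X|$ are bounded.

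*Proof.* Inequality (2.3) follows from the tower property. For (2.4), follow $u$ until $\nu$ and then use an $\varepsilon$-optimal control $w$. In the singular case, Lemma 2.1 gives $\|w\|^2_{\nu,T}\le c(V(\nu,X_\nu)+\varepsilon)$. Thus the concatenated control has finite norm wherever the right side of (2.4) is finite. Let $\varepsilon\to0$. ∎

## 3 Existence of solutions for the stochastic Riccati equations

### 3.1 The form of the Riccati equations

Since $K$ need not be absolutely continuous, we use the clock $\kappa_t=t+K_t$. Choose predictable $\rho,\ell\in[0,1]$ such that
$$dt=\rho\,d\kappa,\qquad dK=\ell\,d\kappa,\qquad\rho+\ell=1,\qquad\rho=0\text{ on }\{a>0\}.$$
In this section "a.e." refers to $d\kappa\,d\mathbb P$.

Call $(P,N)$ a *candidate* if $P$ and $N$ are nonnegative semimartingales with locally integrable suprema. In the singular case we also require them to be bounded below by a positive constant. To a candidate we attach the following predictable processes.

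- $\mathcal A^+$ and $\mathcal A^-$ are the predictable finite variation parts of $P$ and $N$.
- $Z$ and $\Lambda$ are given by $d[P,\bar W]=Z\,dt$ and $d[N,\bar W]=\Lambda\,dt$. Their paths are square integrable.
- $P^1\ge0$ is such that $\int P^1dK$ is the compensator of $\int P\,dL$. We define $N^1$ likewise.
- $P^0$ is the predictable projection of $(1-\Delta L)P$. We define $N^0$ likewise.

Since $0\le P^0\le P_-+\Delta\mathcal A^+$, the paths of $P^0$ are bounded, and the same holds for $N^0$.

Set $\mathcal V_t(x)=P_tx^{+,2}+N_tx^{-,2}$. Define $\mathcal V^1$, $\mathcal V^0$ and $\mathsf Z$ in the same way from $(P^1,N^1)$, $(P^0,N^0)$ and $(Z,\Lambda)$. Write $\partial$ for the $x$-derivative, with $\partial^2\mathcal V(0)=0$. With
$$b=Ax+Bu,\qquad s=Cx+Du,\qquad y=Ex+Fu,$$
the Hamiltonian is
$$
\begin{aligned}
H(x,u)={}&\rho\Big\{Qx^2+u'Ru+\partial\mathcal V_-(x)(b+\mu's)+\tfrac12\partial^2\mathcal V_-(x)|s|^2+\partial\mathsf Z(x)'s\Big\}\\
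&+\ell\big\{\Psi(x,y)+\gamma(x,u)\big\},\\
\Psi(x,y)={}&\mathcal V^1\big(x+(1-\beta a)y\big)-\mathcal V^1(x)+\frac{\mathcal V^0(x-\beta ay)-\mathcal V^0(x)}{a}.
\end{aligned}\tag{3.1}
$$
When $a=0$, the last quotient means $-\beta y\,\partial\mathcal V_-(x)$. The function $H$ is positively homogeneous of degree two, and $H(0,u)\ge0=H(0,0)$. Put
$$h^\pm=\inf_{u\in\Gamma}H(\pm1,u),\qquad h(x)=h^+x^{+,2}+h^-x^{-,2}.$$

**Definition 3.1.** A *solution* of the Riccati system is a candidate such that
$$
\begin{aligned}
dP&=-h^+d\kappa+dm^+,&P_T&=G,\\
dN&=-h^-d\kappa+dm^-,&N_T&=G,
\end{aligned}\tag{3.2}
$$
for some local martingales $m^\pm$.

The next two lemmas hold for every candidate. We measure the size of a control by
$$\mathcal S(x,u)=\rho|u|^2+\ell\Big\{\beta|y|+\mathcal V^1\big(x+(1-\beta a)y\big)+\gamma(x,u)\Big\}.$$

**Lemma 3.1.** Let $e=\pm1$.

(a) There are a finite random variable $c>0$, a process $g\ge0$ with $\int_0^Tg\,d\kappa<\infty$ a.s., and a random finite set of times $\mathcal N$ such that, a.e. outside $\mathcal N$,
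$$\mathcal S(e,u)\le cH(e,u)+g\qquad\text{for all }u. \tag{3.3}$$

(b) There is a predictable $\Gamma$-valued process $\xi^e$ with $H(e,\xi^e)=h^e$ a.e., and
$$\int_0^T\big(|h^e|+\mathcal S(e,\xi^e)\big)d\kappa<\infty\quad\text{a.s.}$$

*Proof.* (a) We argue pathwise. Constants $c$ and $\kappa$-integrable functions $g$ may depend on the path and change from line to line.

In both cases $R+\frac12\partial^2\mathcal V_-(e)D'D$ is uniformly positive. By Young's inequality, the first brace in (3.1) is at least
$$c^{-1}|u|^2-c\,(1+|A|+|B|^2+|\mu|^2+|Z|^2+|\Lambda|^2).$$
Put $w=\mathcal V^1(e+(1-\beta a)y)$. Convexity of $\mathcal V^0$ gives $\Psi(e,y)\ge w-\mathcal V^1(e)-c\beta|y|$. Hence
$$H(e,u)\ge c^{-1}\rho|u|^2+\ell(w+\gamma)-c\beta\ell|y|-g .$$
It therefore suffices to prove, for every $\varepsilon>0$ and outside a finite set $\mathcal N$, that
$$\beta\ell|y|\le\varepsilon(\rho|u|^2+\ell w)+g_\varepsilon. \tag{3.4}$$

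For $\beta=0$ there is nothing to prove.

In the standard case with $\beta=1$, take $\mathcal N=\{a>0\}$. Outside this set $\ell=\lambda\rho$ a.e., so $\ell|y|\le\varepsilon\rho|u|^2+c_\varepsilon\rho(1+\lambda^2)$.

In the singular case, take $\mathcal N=\{a>1/2\}$. Since $P^1$ and $N^1$ are bounded away from zero, outside $\mathcal N$ we have
$$|y|\le2+2|e+(1-a)y|\le\varepsilon w+c_\varepsilon.$$

(b) We first show that the infimum is attained a.e. Where $\rho>0$, the function $H(e,\cdot)$ is lower semicontinuous and coercive. Where $\rho=0$ in situation 2 of Remark 2.1, it equals $\gamma(e,\cdot)$, whose minimum is attained by assumption.

Where $\rho=0$ in situation 1, we minimize $\Psi(e,y)$ over $y\in Ee+F\Gamma$. This set is a point, a closed half-line or $\mathbb R$, because $F\Gamma$ is a cone in $\mathbb R$. The function $\Psi(e,\cdot)$ is continuous and consists of finitely many polynomial pieces of degree at most two. So it attains its infimum whenever it is bounded below. It is bounded below if $a>0$, if $\beta=0$, or in the singular case. In the standard case with $\beta=1$, the remaining set $\{\rho=0,\,a=0\}$ is null by (I).

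Apply the measurable selection theorem for minimizers of normal integrands [16, Theorem 14.37] on the completed predictable $\sigma$-field. After a change on a null set, this gives a predictable minimizer $\xi^e$.

Since $Fv^e=0$, we have $\int_0^T|H(e,v^e)|\,d\kappa<\infty$. The integrability assertions now follow from $h^e\le H(e,v^e)$ and (3.3). The set $\mathcal N$ contributes only finitely many finite terms. ∎

Define the predictable finite variation processes
$$U^\pm=\mathcal A^\pm+\int_0^\cdot h^\pm d\kappa .$$
A candidate with terminal value $(G,G)$ solves (3.2) exactly when $U^\pm=0$.

**Lemma 3.2.** Let $u$ be a control with $\int_\sigma^T\mathcal S(X_-,u)\,d\kappa<\infty$ a.s. Then, up to a local martingale vanishing at $\sigma$,
$$
\begin{aligned}
\mathcal V_t(X_t)+\mathcal C_{\sigma,t}={}&\mathcal V_\sigma(x)+\int_\sigma^t\big[H(X_-,u)-h(X_-)\big]d\kappa\\
&+\int_\sigma^t\big(X_-^{+,2}dU^++X_-^{-,2}dU^-\big).
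\end{aligned}\tag{3.5}
$$

*Proof.* Apply the Meyer–Itô formula to $X^{\pm,2}$ and integrate by parts. With $b,s,y$ evaluated at $(X_-,u)$, we obtain
$$
\begin{aligned}
d\mathcal V(X)={}&X_-^{+,2}dP+X_-^{-,2}dN+\partial\mathcal V_-(X_-)\big(b\,dt+s'dW-\beta y\,dK^c\big)\\
&+\big(\tfrac12\partial^2\mathcal V_-(X_-)|s|^2+\partial\mathsf Z(X_-)'s\big)dt+d\sum\big[\mathcal V(X)-\mathcal V(X_-)\big].
\end{aligned}
$$
Since $\Delta X=y(\Delta L-\beta a)$, the last sum equals
$$
\int\big[\mathcal V(X_-+(1-\beta a)y)-\mathcal V(X_-)\big]dL+\sum(1-\Delta L)\big[\mathcal V(X_--\beta ay)-\mathcal V(X_-)\big].
$$
All arguments of $\mathcal V$ here are predictable. The compensator is therefore obtained by replacing $\mathcal V\,dL$ with $\mathcal V^1dK$, and $(1-\Delta L)\mathcal V$ with $\mathcal V^0$.

The resulting integrals converge absolutely, term by term, by the hypothesis and the pathwise boundedness of $X$, $P^0$ and $N^0$. Finite predictable increasing processes are locally integrable, so the compensation is justified. Substituting $dW=d\bar W+\mu\,dt$ gives (3.5). ∎

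By Lemma 3.1, the processes
$$Y^e=\int(A+eB\xi^e)\,dt+\int(C+eD\xi^e)'dW+\int(E+eF\xi^e)\,dM$$
are semimartingales. The *feedback* associated with the candidate is
$$u^*=\xi^+X_-^++\xi^-X_-^- . \tag{3.6}$$
It turns (2.1) into the Lipschitz equation $dX=X_-^+dY^+-X_-^-dY^-$, which has a unique càdlàg solution. Since $X$ has bounded paths, $u^*$ is a control to which Lemma 3.2 applies. For this control the first integral in (3.5) vanishes.

### 3.2 The solvability of the equations

**Lemma 3.3.** If the value is locally integrable, there is a candidate $(P,N)$ with $P_\sigma=P(\sigma)$ and $N_\sigma=N(\sigma)$ for all $\sigma$.

*Proof.* We treat $P$. For $N$, use the initial state $-1$ and $v^-=0$. Let
$$Y=\int(A+Bv)\,dt+\int(C+Dv)'dW+\int E\,dM.$$
Put $\theta_0=0$ and $\theta_{j+1}=\inf\{t>\theta_j:|\Delta Y_t|\ge1/2\}\wedge T$. These times eventually equal $T$.

Fix $j$. On $[\theta_j,\theta_{j+1}]$, the process $\Phi=\mathcal E(Y-Y^{\theta_j})$ is the state started from $1$ under the control $v\Phi_-$. Shrink the times $T_n$ of Definition 2.1 so that this state, the integral of the squared control and the running cost are bounded up to $T_n$. Put $\alpha=\theta_j\wedge T_n$, $\alpha'=\theta_{j+1}\wedge T_n$, and
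$$\Xi(\nu)=V(\nu,\Phi_\nu)+\mathcal C_{\alpha,\nu},\qquad\alpha\le\nu\le\alpha'.$$
This family is dominated by an integrable variable. By (2.4) it has the submartingale property.

Let $\nu_i\downarrow\nu$ in $[\alpha,\alpha']$, and let $X$ be the state of an $\varepsilon$-optimal control from $(\nu,\Phi_\nu)$. Then
$$V(\nu_i,\Phi_{\nu_i})\le V(\nu_i,X_{\nu_i})+c\,\eta_n\big(1\wedge|X_{\nu_i}-\Phi_{\nu_i}|\big).$$
By (2.3), right continuity of the states and dominated convergence, $\limsup_i\mathbb E\Xi(\nu_i)\le\mathbb E\Xi(\nu)+\varepsilon$. Thus $\Xi$ is right-continuous in expectation. It is therefore given by a càdlàg submartingale: take the càdlàg version at deterministic times and approximate stopping times from above.

After its possible jump at $\theta_{j+1}$ is removed, $\Phi$ is a semimartingale on $[\theta_j,\theta_{j+1}]$ whose paths are bounded away from zero. Hence $(\Xi-\mathcal C)/\Phi^2$ represents $P(\cdot)$ by a semimartingale on $[\theta_j,\theta_{j+1})\cap[0,T_n]$. Let $n\to\infty$, paste over $j$, and set $P_T=G$.

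Right continuity gives $\sup_{t\le T_n}P_t\le\eta_n$. In the singular case, Lemma 2.1 gives a positive constant lower bound. ∎

**Theorem 3.1.** Suppose Assumption 2.1 holds and the value is locally integrable. Then the pair $(P,N)$ of Lemma 3.3 solves (3.2).

*Proof.* We must show that $U^\pm=0$.

*Step 1: $U^\pm$ are nondecreasing.* Use the feedback (3.6) from $(\sigma,e)$. By (2.4), the left side of (3.5) is a local submartingale. Its predictable finite variation part
$$\int_\sigma^\cdot\big(X_-^{+,2}dU^++X_-^{-,2}dU^-\big)$$
is therefore nondecreasing. We have $eX_->0$ up to and including the first time after $\sigma$ at which $\Delta Y^e\le-1$. So $U^e$ is nondecreasing on that interval. There are only finitely many such jumps, and restarting at each of them proves the claim.

*Step 2: an estimate for nearly optimal controls.* Let $u$ be $\varepsilon$-optimal from $(\sigma,1)$. By (2.3),
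$$\mathbb E_\sigma\int_\sigma^T\mathcal V^1\big(X_-+(1-\beta a)y\big)dK=\mathbb E_\sigma\big[\mathcal V_\tau(X_\tau)1_{\{\sigma<\tau\le T\}}\big]<\infty .$$
The cost is also finite, so Lemma 3.2 applies. Both integrals in (3.5) are nondecreasing. Localization, (2.3) and monotone convergence give
$$\mathbb E\Big[\int_\sigma^T\big[H(X_-,u)-h(X_-)\big]d\kappa+\int_\sigma^TX_-^{+,2}dU^+\Big]\le\varepsilon. \tag{3.7}$$

*Step 3: nearly optimal states move little on short open intervals.* Let $\sigma_i\le\sigma_i'$ be stopping times such that the open intervals $O_i=(\sigma_i,\sigma_i')$ decrease to the empty set a.s. Let $u^i$ be $\varepsilon_i$-optimal from $(\sigma_i,1)$, where $\varepsilon_i\to0$, and let $X^i$ be its state. Put
$$\zeta_i=\inf\{t>\sigma_i:|X^i_t-1|>1/2\}\wedge\sigma_i'.$$
We claim that
$$\mathbb P(\zeta_i<\sigma_i')\to0. \tag{3.8}$$

On $(\sigma_i,\zeta_i]$ we have $X^i_-\in[1/2,3/2]$ and $w^i:=u^i/X^i_-\in\Gamma$. By (3.7) and homogeneity,
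$$\mathbb E\Big[\int_{\sigma_i}^{\zeta_i}\big[H(1,w^i)-h^+\big]d\kappa+U^+_{\zeta_i}-U^+_{\sigma_i}\Big]\le4\varepsilon_i. \tag{3.9}$$
Almost surely, $O_i$ misses $\mathcal N\cup\{\tau\}$ for all large $i$. For such $i$, put $I_i=O_i\cap(\sigma_i,\zeta_i]$. Then (3.3) gives
$$\int_{I_i}\mathcal S(1,w^i)\,d\kappa\le c\int_{I_i}\big[H(1,w^i)-h^+\big]d\kappa+\int_{O_i}\big(c|h^+|+g\big)d\kappa .$$
The first term tends to zero in probability by (3.9). The second tends to zero a.s. Consequently
$$\int_{I_i}\big(|w^i|^2dt+\beta|E+Fw^i|\,dK\big)\to0\quad\text{in probability}.$$

Now consider (2.1) on $I_i$. The $dL$ term is eventually absent. The $dK$ term has variation tending to zero in probability. So do the $dt$ terms, including the one containing $\mu$, by the Cauchy–Schwarz inequality. The $d\bar W$ term has quadratic variation tending to zero in probability. Thus $\sup_{I_i}|X^i-1|\to0$ in probability.

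On $\{\zeta_i<\sigma_i'\}$ we have $\zeta_i\in I_i$ and $|X^i_{\zeta_i}-1|\ge1/2$. This proves (3.8).

*Step 4: conclusion.* For intervals as in Step 3, let $\Omega_0$ be an event on which $U^+_{\sigma_i'}>U^+_{\sigma_i}$ for all $i$. Choose $d_i\in(0,1]$ with
$$\mathbb P\big(\Omega_0\cap\{U^+_{\sigma_i'}-U^+_{\sigma_i}\le d_i\}\big)\le1/i,$$
and take $\varepsilon_i=d_i/i$. By (3.8), (3.9) and Markov's inequality,
$$\mathbb P(\Omega_0)\le1/i+\mathbb P(\zeta_i<\sigma_i')+4/i\to0 .$$

Apply this first with $\sigma_i=S_i\wedge T$ and $\sigma_i'=S\wedge T$, where $S_i$ announces a bounded predictable time $S$. It shows that the predictable process $U^+$ has no jumps. Apply it next with
$$\sigma_i=\sigma:=\inf\{t:U_t^+>0\}\wedge T,\qquad\sigma_i'=(\sigma+1/i)\wedge T,\qquad\Omega_0=\{U^+_T>0\}.$$
It follows that $U^+=0$. Starting from $-1$ gives $U^-=0$ in the same way. ∎

## 4 Solving the constrained LQ problem

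**Theorem 4.1.** Under Assumption 2.1, system (3.2) has a solution if and only if the value is locally integrable. In that case the following hold.

(a) There is a smallest solution $(P,N)$, and $V(\sigma,x)=P_\sigma x^{+,2}+N_\sigma x^{-,2}$.

(b) Its feedback (3.6) is optimal for every $(\sigma,x)$.

(c) It is the only solution bounded above by a constant multiple of $(P,N)$.

*Proof.* Take any solution, with associated function $\tilde{\mathcal V}$ and feedback $\tilde u$. By (3.5), $\tilde{\mathcal V}(X)+\mathcal C$ is a nonnegative local martingale. Hence, for $\nu\ge\sigma$,
$$\mathbb E_\sigma[\tilde{\mathcal V}_\nu(X_\nu)+\mathcal C_{\sigma,\nu}]\le\tilde{\mathcal V}_\sigma(x). \tag{4.1}$$

In the singular case, let $\nu_n$ be the first time at which $|X|$ or $\int_\sigma|\tilde u|^2dt$ exceeds $n$, capped at $T$. By (4.1) and uniform positivity, $\mathbb E_\sigma X_{\nu_n}^2\le c\tilde{\mathcal V}_\sigma(x)$. Lemma 2.1 and monotone convergence then give $\|\tilde u\|_{\sigma,T}<\infty$.

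In both cases, (4.1) with $\nu=T$ yields
$$V(\sigma,x)\le J(\sigma,x,\tilde u)\le\tilde{\mathcal V}_\sigma(x).$$
So the existence of a solution makes the value locally integrable. Together with Theorem 3.1, this proves the equivalence, (a) and (b).

For (c), suppose $\tilde{\mathcal V}\le c\mathcal V$, and follow the optimal feedback from $(\sigma,e)$. Work on a $\mathcal G_\sigma$-set where $\mathcal V_\sigma(e)$ is bounded. By optimality, the nonnegative local martingale $\mathcal V(X)+\mathcal C$ is a uniformly integrable martingale. Lemma 3.2 applies to $\tilde{\mathcal V}$ as well, and shows that $\tilde{\mathcal V}(X)+\mathcal C$ is a local submartingale. By domination it is of class (D). Hence $\tilde{\mathcal V}_\sigma(e)\le J(\sigma,e,u^*)=\mathcal V_\sigma(e)$. ∎

**Remark 4.1.** Under the assumptions of [7], $\mu=0$ and $K$ has a bounded density, so both (I) and (RH) hold. The zero control shows that $P$ and $N$ are bounded. Martingale representation [13] gives $dm^+=Z'dW+\bar Z\,dM$ with $P^1=P_-+\bar Z$, and similarly for $N$. Itô's formula for $P^2$ and $N^2$, with $h^e\le H(e,0)$, shows that $m^\pm$ are square integrable.

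System (3.2) then becomes the system of [7], where the terms printed as $\langle C,Z\rangle$ should read $2\langle C,Z\rangle$ and $2\langle C,\Lambda\rangle$. Thus Theorems 3.4 and 4.1 of [7] are special cases. The restriction $E\ge-1$ made there is not needed.

We now state the main result. Assumption 2.1 is no longer imposed, $\gamma=0$, and the value is not assumed to be finite.

**Theorem 4.2.** Suppose $W$ is a $\mathbb G$-semimartingale on $[0,T]$, and let $\beta\in\{0,1\}$. The following are equivalent.

(i) Condition (I) holds.

(ii) For all standard data, every closed cone and every $(\sigma,x)$, there is an optimal control.

(iii) There is an optimal control from $(0,1)$ for all bounded standard data with $A=B=C=E=0$, $R=I$ and $\Gamma=\mathbb R^k$.

Say that a control from $(\sigma,x)$ is *optimal up to* $\nu$ if equality holds in (2.4). Under (I), put
$$\bar A=A-\beta\lambda E,\qquad\bar B=B-\beta\lambda F,$$
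where the $\lambda$ terms are absent if $\beta=0$. Between the jumps of $M$, equation (2.1) reads
$$d\bar X=(\bar A\bar X+\bar Bu)\,dt+(C\bar X+Du)'dW. \tag{4.2}$$
We first construct optimal controls for a short time.

**Lemma 4.1.** Let the data be standard and let (I) hold. Let $e=\pm1$, and let $\Omega_0\in\mathcal G_\sigma$ be an event of positive probability on which $\sigma<T$ and $V(\sigma,e)$ is bounded. Then some control from $(\sigma,e)$ is optimal up to a time $\nu\ge\sigma$ with $\nu=\sigma$ off $\Omega_0$ and $\mathbb P(\nu>\sigma)>0$.

*Proof.* Replacing $(X,u,\Gamma)$ with $(-X,-u,-\Gamma)$ if necessary, assume $e=1$. Take a $1$-optimal control $\hat u$ with state $\hat X$. Let $\Phi$ solve (4.2) with $u=0$ and $\Phi_\sigma=1$. Choose $\nu$ as in the statement so that:

- $\nu\le\tau$ on $\{\tau>\sigma\}$;
- $\hat X_-$ and $\Phi$ lie in $[1/2,2]$ on $(\sigma,\nu]$, and $\int_\sigma^\nu Q\,dt\le1$;
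- if $\beta=1$, then $K$ has no jump in $(\sigma,\nu]$.

The last requirement can be met because, by (I), the first jump of $K$ after $\sigma$ occurs at a predictable time strictly greater than $\sigma$.

Put $\Omega_1=\{\sigma<\tau\le\nu\}$. For any control, $X$ agrees on $[\sigma,\nu]$ with the continuous solution $\bar X$ of (4.2), with one exception: on $\Omega_1$,
$$X_\nu=(1+E_\tau)\bar X_\tau+F_\tau u_\tau .$$
This variable is $\mathcal G_{\tau-}$-measurable. Choose predictable $[0,\infty]$-valued processes $p,q$ such that, on $\{\tau<\infty\}$,
$$p_\tau=\mathbb E[P(\nu)1_{\Omega_1}|\mathcal G_{\tau-}],\qquad q_\tau=\mathbb E[N(\nu)1_{\Omega_1}|\mathcal G_{\tau-}].$$
Define
$$\phi(w)=1_{(\sigma,\nu]}\big[p\,(1+E+Fw)^{+,2}+q\,(1+E+Fw)^{-,2}\big],\qquad\bar G=P(\nu)1_{\Omega_0\setminus\Omega_1}.$$
The function $\phi$ is lower semicontinuous. It attains its minimum on $\Gamma$ at any $w$ for which $1+E+Fw$ is closest to zero.

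Consider the penalized problem with horizon $\nu$, dynamics (4.2), terminal weight $\bar G$ and penalty $\phi$. In it, set $\bar A,\bar B,C,D,Q$ equal to zero on $[0,\sigma]$. Denote its cost and value by $\bar J$ and $\bar V$.

Call a control *absorbed* if it vanishes at and after the first zero of $\bar X$. For an absorbed control, conditioning on $\mathcal G_{\tau-}$ and compensating $L$ gives
$$\bar J(\sigma,1,u)=\mathbb E_\sigma[\mathcal C_{\sigma,\nu}+V(\nu,X_\nu)]\quad\text{on }\Omega_0. \tag{4.3}$$
Switching any control off from the first zero of $\bar X$ increases neither side. By Lemma 2.2, it follows that $\bar V(\sigma,1)=V(\sigma,1)$ on $\Omega_0$.

Let $\eta$ be the total pathwise cost of $\hat u$ in the penalized problem. It is integrable by (4.3) and (2.3), and $\bar G\le4\eta$. In particular, $v=1_{(\sigma,\nu]}\hat u/\hat X_-$ satisfies the requirement of Remark 2.1.

From the state $1$ at any time $\theta\le\nu$, a rescaling of $\hat u1_{(\sigma,\nu]}$ has pathwise cost at most $4\eta$. From the state $-1$, the zero control has pathwise cost at most $16(1+\bar G)$. Hence $\bar V(\theta,\pm1)\le c\,\mathbb E_\theta[1+\eta]$, and $\bar V$ is locally integrable.

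Theorem 4.1 provides an optimal control for the penalized problem, which we may take absorbed. By (4.3), it is optimal up to $\nu$ in the original problem. ∎

*Proof of Theorem 4.2, (i)⇒(ii).* On $\{V(\sigma,x)=\infty\}$ every control is optimal. By pasting, we may therefore assume that $V(\sigma,x)$ is bounded. Write $V_*=\mathbb EV(\sigma,x)$. By (2.4), a control is optimal up to $\theta$ exactly when
$$\mathbb E[\mathcal C_{\sigma,\theta}+V(\theta,X_\theta)]\le V_* . \tag{4.4}$$

*Step 1: successive extensions.* Among pairs satisfying (4.4), say that $(\theta',u')$ extends $(\theta,u)$ if $\theta'\ge\theta$ and $u'=u$ on $(\sigma,\theta]$. Start from $(\theta_1,u^1)=(\sigma,0)$. Given $(\theta_n,u^n)$, choose an extension $(\theta_{n+1},u^{n+1})$ for which $\mathbb E\theta_{n+1}$ is within $1/n$ of the supremum over all extensions.

Let $\theta=\lim\theta_n$. Let $u=u^n$ on $(\sigma,\theta_n]$ for each $n$, and $u=0$ elsewhere. Then $\delta\,\mathbb E\int|u|^2dt\le V_*$, so $u$ is a control by (I).

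*Step 2: the control at time $\theta$.* The restriction of $\theta$ to $\Omega_*=\{\theta_n<\theta\text{ for all }n\}$ is a predictable time. On $\Omega_*$ put
$$\psi(z,w)=\mathbb E\big[V\big(\theta,z+(E_\theta z+F_\theta w)\Delta M_\theta\big)\,\big|\,\mathcal G_{\theta-}\big].$$
Since $\Delta M_\theta\in\{1-\beta a_\theta,-\beta a_\theta\}$, this is a sum of four terms $c_j\,l_j^{+,2}$. Here $c_j\in[0,\infty]$, and $l_j$ is linear in $(z,F_\theta w)$.

For fixed $z$, regard $\psi$ as a function of $F_\theta w\in F_\theta\Gamma$. Either it is identically infinite, or it is finite precisely on a closed interval, where it is continuous, nonnegative and piecewise quadratic. So its minimum $\psi_*(z)$ is attained. By homogeneity,
$$\psi_*(z)=\psi_*(1)z^{+,2}+\psi_*(-1)z^{-,2},$$
which is convex and lower semicontinuous.

On $\Omega_*$, redefine $u_\theta$ as a $\mathcal G_{\theta-}$-measurable minimizer for $z=X_{\theta-}$. The process $u$ remains a control.

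*Step 3: $u$ is optimal up to $\theta$.* Let $w^n$ follow $u$ until $\theta_n$ and be $1/n$-optimal afterwards. Let $X^n$ be its state. Its expected cost is at most $V_*+1/n$, so (2.3) gives
$$\mathbb E\big[\mathcal C_{\sigma,\theta_n}+V(\theta,X_\theta)1_{\{\theta_n=\theta\}}+\psi_*(X^n_{\theta-})1_{\Omega_*}\big]\le V_*+1/n. \tag{4.5}$$
The first two terms increase to $\mathcal C_{\sigma,\theta}$ and $V(\theta,X_\theta)1_{\Omega_*^c}$.

The processes $d^n=(w^n-u)1_{(\sigma,\theta]}$ are bounded in $L^2(dt\,d\mathbb P)$ and supported in $(\theta_n,\theta]$. They therefore tend weakly to zero. By Mazur's lemma, some convex combinations $\tilde d^n$ of $d^n,d^{n+1},\dots$ tend strongly to zero. Let $\tilde X^n$ be the same combinations of the states. The corresponding controls need not take values in $\Gamma$.

On $\Omega_*$, the interval $(\theta_n,\theta)$ eventually contains no jump of $M$, by (I). On that interval, $\tilde X^n-X$ then agrees with the solution of (4.2) with initial value $0$ and input $\tilde d^n$. By variation of constants and (I), this solution tends to zero uniformly in probability. Thus $\tilde X^n_{\theta-}\to X_{\theta-}$ in probability on $\Omega_*$. Fatou's lemma and convexity give
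$$\mathbb E[V(\theta,X_\theta)1_{\Omega_*}]=\mathbb E[\psi_*(X_{\theta-})1_{\Omega_*}]\le\limsup_n\mathbb E[\psi_*(X^n_{\theta-})1_{\Omega_*}].$$
Together with (4.5), this proves (4.4).

*Step 4: $\theta=T$.* Any extension $(\theta',u')$ of $(\theta,u)$ extends every $(\theta_n,u^n)$. Hence $\mathbb E\theta'\le\mathbb E\theta+1/n$ for all $n$, and $\theta'=\theta$.

On $\{\theta<T,\ X_\theta=0\}$ the zero control gives an extension to $T$, so this event is null. If $\mathbb P(\theta<T)>0$, then, since $V(\theta,X_\theta)<\infty$ a.s., some event
$$\{\theta<T,\ eX_\theta>0,\ V(\theta,e)\le j\}$$
has positive probability. The control of Lemma 4.1, multiplied by $|X_\theta|$, then gives a proper extension. This is a contradiction. Thus $\theta=T$ and $u$ is optimal. ∎

The implication (ii)⇒(iii) is immediate.

*Proof of Theorem 4.2, (iii)⇒(i).* For each way in which (I) can fail, we give data as in (iii) for which the infimum of $\mathbb EJ(0,1,u)$ is zero and is not attained.

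*Case 1: with positive probability, $\Theta$ is not absolutely continuous.* The predictable Lebesgue decomposition gives a bounded predictable process $\vartheta$, zero $dt$-a.e., such that
$$\Sigma=\int\vartheta'd\Theta=\int\vartheta'dW$$
is the variation of the singular part of $\Theta$. Put $\sigma=\inf\{t:\Sigma_t>0\}\wedge T$, so that $\mathbb P(\sigma<T)>0$. Take $D=I$, $F=0$, $G=0$ and $Q=1_{(\sigma,T]}$.

The control $-n\vartheta1_{\{\Sigma\le1/n\}}$ has state $(1-n\Sigma)^+$, and its expected cost tends to zero. A control of zero cost would vanish $dt$-a.e., so its state would be continuous with $X_\sigma=1$. Then $\int_\sigma^TX^2dt>0$ on $\{\sigma<T\}$, a contradiction.

*Case 2: $\Theta=\int\mu\,dt$, and $\Omega_0=\{\int_0^T|\mu|^2dt=\infty\}$ has positive probability.* Take $D=I$, $F=0$, $Q=0$ and $G=1_{\Omega_0}$. Let $\mu^n=\mu1_{\{|\mu|\le n\}}$. Use $u=-\mu^n/r$ until $\int|\mu^n|^2dt$ reaches $r$, and zero afterwards. The expected cost is at most
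$$\frac3r+2\,\mathbb P\Big(\Omega_0\cap\Big\{\int_0^T|\mu^n|^2dt<r\Big\}\Big).$$
This tends to zero as $n\to\infty$ and then $r\to\infty$. A control of zero cost would give $X\equiv1$, whose expected cost is $\mathbb P(\Omega_0)>0$.

In the remaining cases $\beta=1$. We take $D=0$ and let only the first coordinate of the control act, so that $F$ and $u$ may be treated as scalars. The absolutely continuous part of $K$ has density $\lambda=(\ell/\rho)1_{\{\rho>0\}}$.

*Case 3: with positive probability, $K$ has a nonzero singular continuous part $\Sigma$.* Define $\sigma$ from $\Sigma$ as in Case 1. On $\{\sigma<T\}$ we have $\tau>\sigma$, because $K$ is constant after $\tau$. Take $F=1_{\{\rho=0,\,a=0\}}$, $G=0$ and $Q_t=1_{\{\sigma<t\le\tau\}}$.

Before $\tau$, every state has the form $1-\int u\,d\Sigma$. It is continuous and equals $1$ at $\sigma$, so its expected cost is positive. The controls $nF1_{\{\Sigma\le1/n\}}$ give $X=(1-n\Sigma)^+$ before $\tau$, and their expected costs tend to zero.

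*Case 4: $\Omega_0=\{\int_0^T\lambda^2dt=\infty\}$ has positive probability.* Take
$$F=1_{\{\rho>0\}},\qquad Q=0,\qquad G=\frac{1_{\Omega_0}}{1+\lambda_\tau^21_{\{\tau\le T\}}}.$$
With $\lambda^n=\lambda1_{\{\lambda\le n\}}$, use $u=\lambda^n/r$ until $\int(\lambda^n)^2dt$ reaches $r$, and zero afterwards. The jump of $X$ is at most $\lambda_\tau/r$. Hence the expected cost is at most
$$\frac1r+\frac2{r^2}+2\,\mathbb P\Big(\Omega_0\cap\Big\{\int_0^T(\lambda^n)^2dt<r\Big\}\Big),$$
and the infimum is zero. If $u=0$ $dt$-a.e., then $\mathbb E\int|Fu|\,dL=\mathbb E\int|u|\lambda\,dt=0$. So $X\equiv1$, and the expected cost is $\mathbb EG>0$.

*Case 5: the event $\Omega_0$ that $K$ has infinitely many jumps has positive probability.* Let $F=1_{\{0<a\le\varepsilon\}}$, and call $t$ *active* if $F_t=1$. Put $\Omega_1=\{\tau\le T,\ F_\tau=1\}$. Since $\mathbb P(\Omega_1)=\mathbb E\sum F_ta_t\to0$ as $\varepsilon\to0$, we can fix $\varepsilon\le1/2$ with $\mathbb P(\Omega_1)<\mathbb P(\Omega_0)$. On $\Omega_0$ there are infinitely many active times. Take $Q=0$ and
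$$\Pi_t=\prod_{s\le t}(1-F_sa_s)^{-1}\in[1,\infty),\qquad G=\Pi_T^{-2}\big(a_\tau^21_{\Omega_1}+1_{\Omega_0\setminus\Omega_1}\big).$$
At active times, parametrize the control by $w=X_-+(1-a)u$. The state moves to $w$ if default occurs, and to $(X_--aw)/(1-a)$ otherwise. Therefore
$$X_T=w_\tau\ \text{ on }\Omega_1,\qquad X_T=\Pi_T\Big(1-\sum_{t\le T}\frac{F_ta_tw_t}{\Pi_{t-}}\Big)\ \text{ off }\Omega_1.$$

Choose $w=\Pi_-/(ra)$ at the first $r$ active times with $a>1/n$, and $w=0$ at the other active times. Let $u=0$ at inactive times. This is a control with no running cost. Its expected cost is at most
$$r^{-2}+\mathbb P\big(\Omega_0\cap\{\text{fewer than }r\text{ active times have }a>1/n\}\big),$$
so the infimum is zero.

A control of zero cost would have $w_\tau=0$ on $\Omega_1$. Then $\mathbb E\int F|w|\,dK=\mathbb E\int F|w|\,dL=0$, so $w=0$ at every active time. Hence $X_T=\Pi_T$ off $\Omega_1$, and the expected cost is at least $\mathbb P(\Omega_0\setminus\Omega_1)>0$, a contradiction. ∎

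For the Weibull time of Example (a), all standard problems thus have an optimal control exactly when $p>1/2$. When the problem ends at default and the jump is uncompensated, no assumption on $\tau$ remains.

**Corollary 4.1.** Let $\tau$ be any random time with values in $(0,\infty]$, let $T=T_0\wedge\tau$ with $T_0$ constant, and let $\beta=0$. Then every standard problem has an optimal control. If the data are bounded, (3.2) is solvable and the feedback (3.6) of its smallest solution is optimal.

*Proof.* Let $\Upsilon_t=\mathbb P(\tau>t|\mathcal F_t)$. By the Jeulin–Yor formula [1, Chapter 5], $W^\tau$ is a $\mathbb G$-semimartingale with finite variation part
$$\int_0^{\cdot\wedge\tau}\Upsilon_-^{-1}\,d\langle W,\mathsf m\rangle,$$
where $\mathsf m$ is a square integrable $\mathbb F$-martingale. Moreover, $\inf_{0<t\le T}\Upsilon_{t-}>0$ a.s. Since $\langle W,\mathsf m\rangle$ has a square integrable density, (I) holds and Theorem 4.2 applies.

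Suppose the data are bounded. On $[0,\tau]$, $C$ agrees with a bounded $\mathbb F$-predictable process $C^0$. The suprema over $[0,T_0]$ of $\Phi=\mathcal E(\int(C^0)'dW)$ and of $\Phi^{-1}$ have all moments. From any $(\sigma,\pm1)$, the zero control has pathwise cost at most $c\sup\Phi^2\sup\Phi^{-2}$. So the value is locally integrable, and Theorem 4.1 applies. ∎

## 5 Application to portfolio selection

Let $T$ be constant and assume (RH). This covers every default time satisfying immersion, including those with an unbounded intensity or no intensity.

The market has a bank account with bounded deterministic rate $r$, and $m$ stocks with prices
$$dS^i=S^i_-\big((r+B^i)\,dt+(D^i)'dW+F^i\,dM\big).$$
Here $D^i$ is the $i$-th column of $D$. The coefficients $B,D,F$ are bounded and predictable, and $D'D\ge\delta I$. A portfolio $\pi$ with values in a closed cone $\Gamma$ generates the wealth
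$$dX=(rX_-+B\pi)\,dt+(D\pi)'dW+F\pi\,dM,\qquad X_0=x_0.$$
It is admissible if it is a control with $\mathbb E\|\pi\|_{0,T}^2<\infty$. For instance, $\Gamma$ may be the nonconvex cone of long positions in at most $j$ of the stocks.

Take $A=r$, $C=E=0$, $Q=R=0$ and $G=1$. These are singular data, and the zero control has bounded cost. Let $(P,N)$ and $\xi^\pm$ be given by Theorem 4.1, and put
$$d_t=e^{-\int_t^Tr\,ds},\qquad n=d_0^2\,\mathbb EN_0\in(0,1].$$

**Theorem 5.1.** In this market, let $\bar z=z-x_0/d_0>0$. An admissible portfolio with $\mathbb EX_T=z$ exists if and only if $n<1$. In that case the minimal variance is
$$\operatorname{Var}X_T=\frac{n}{1-n}\,\bar z^2,$$
and it is attained by
$$\pi^*_t=\xi_t^+(X_{t-}-\eta d_t)^++\xi_t^-(X_{t-}-\eta d_t)^-,\qquad\eta=\frac{x_0}{d_0}+\frac{\bar z}{1-n}.$$

*Proof.* We use the scaling argument of [3, Lemma 2.1], which does not require convexity. The terminal gains $g=X_T-x_0/d_0$ form a cone in $L^2$. Theorem 4.1, with initial state $-d_0$, provides a gain $g^*$ such that
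$$n=\min_g\mathbb E(g-1)^2=\mathbb E(g^*-1)^2.$$
Optimality among the positive multiples of $g^*$ gives $\mathbb E(g^*)^2=\mathbb Eg^*=1-n$.

If a gain $g$ has mean $\bar z$, then
$$n\le\min_{s\ge0}\mathbb E(sg-1)^2=\frac{\operatorname{Var}g}{\operatorname{Var}g+\bar z^2}<1 .$$
Hence $\operatorname{Var}g\ge n\bar z^2/(1-n)$.

Conversely, if $n<1$, the gain $\bar zg^*/(1-n)$ has mean $\bar z$ and attains this bound. For the corresponding wealth, $X-\eta d$ is the optimal state started from $-d_0\bar z/(1-n)$. The formula for $\pi^*$ is therefore (3.6). ∎
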